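# Contrasting a Classifier with Its Own Errors: A Square-Root Law for Selective Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective classifiers abstain on inputs they are likely to get wrong. The CCL-SC method trains them by adding to cross-entropy a contrastive loss whose negatives are the model's own errors, kept in a queue of fixed size. This work asks which classifier minimizes that objective. We prove that it misclassifies easy inputs on purpose, in order to push the hard errors out of the queue. With $k$ balanced classes, label noise $\varepsilon\to0$, queue size $s\gg k$ and loss weight $w$, every minimizer has error about $\sqrt{ws\varepsilon/k}$, however small $w$ is. At the published CIFAR-100 hyper-parameters, $0.1\%$ noise forces an error above $4\%$. At low temperature and high dimension, we determine the error for general small-noise distributions, with the exact constant whenever the amplification is unbounded. A similar law holds for maximizing accuracy plus failure-detection AUROC. Finally, we show that multiplying the contrastive loss by the error rate restores error $O(\varepsilon)$ on every distribution.

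## 1. Introduction

In high-stakes applications, a classifier should pass doubtful inputs to a human. Selective classification formalizes this as a trade-off between coverage and the risk on accepted inputs (Chow, 1970; Geifman & El-Yaniv, 2017). A good selective classifier must make few errors, and must recognize the errors it makes.

Wu et al. (2024) proposed to learn the second ability at the feature level. In their method, CCL-SC, an anchor with label $y$ is pulled toward samples correctly predicted as $y$ and pushed away from samples wrongly predicted as $y$. The two kinds of samples are stored in separate queues of size $s$. The model therefore chooses its own negatives, and the negative queue is equally full at every error rate. This raises a question: *does the objective still prefer a classifier that is right?*

In this work, we show that it does not, and we compute the size of the effect. Suppose a fraction $\varepsilon$ of the labels is flipped at random. The errors of the Bayes classifier then look exactly like its correct predictions, so they are hard negatives. Now let the model also misclassify a fraction $\delta\gg\varepsilon$ of the inputs and mark these in its features. This costs about $\delta\log2$ in cross-entropy, but only about $s\varepsilon/(k\delta)$ hard negatives per class remain in the queue. The objective becomes approximately
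$$
\Big(\delta+\frac{ws\varepsilon}{k\delta}\Big)\log 2,
$$
which is smallest at $\delta=\sqrt{ws\varepsilon/k}$. The main work is to prove that no other choice of predictions, confidences and features does better, and to find what replaces $\varepsilon$ for a general distribution.

We prove the square-root law at fixed hyper-parameters (Theorem 4.1), a law for general distributions (Theorem 4.2), and a non-asymptotic version (Theorem 4.3). We extend the law to AUROC (Theorem 4.4) and give a correction to the objective (Theorem 5.1).

These results concern minimizers of the population objective, as is usual in consistency analysis. The published algorithm does not differentiate through queue membership, so we do not claim that its trained networks have these error rates.

## 2. Related Work

### 2.1. Selective Classification

Chow (1970) showed that the optimal rule predicts the Bayes label and thresholds its posterior probability. Ni et al. (2019) studied which surrogate losses recover this rule.

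The idea that extra errors can improve a confidence criterion is not new. Ding et al. (2020) showed by experiment that turning low-confidence correct predictions into errors raises the failure-detection AUROC. Galil et al. (2023) argued that AUROC nevertheless does not simply reward low accuracy. Traub et al. (2024) introduced the area under the generalized risk-coverage curve (AUGRC), and expressed it through AUROC and accuracy.

The closest theory concerns confidence rewards for language models. Damani et al. (2025) proved that accuracy plus the Brier score gives no incentive to answer wrongly. Tan et al. (2026) characterized the reward schemes that are safe in this sense. Those rewards score one answer at a time, and a Brier term is safe once its weight is small enough. Our objectives compare samples drawn *conditionally on being wrong*, so they lie outside that characterization. We show that no small weight is safe for them, and we find the error of their minimizers. To our knowledge, no such rate was known for either CCL-SC or AUROC.

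### 2.2. Contrastive Learning

CCL-SC builds on InfoNCE (Oord et al., 2018), momentum queues (He et al., 2020) and supervised contrastive learning (Khosla et al., 2020). Consistency results for such losses (Ma & Collins, 2018; Li et al., 2026) hold the laws of positives and negatives fixed. Here both laws depend on the model, so our minimizers are performative optima in the sense of Perdomo et al. (2020). One step of our proof uses the known positive definiteness of the Jensen–Shannon kernel (Hein & Bousquet, 2005).

## 3. Selective Classification Problem

Let $(X,Y)\sim\mathcal D$ on $\mathcal X\times[k]$, where $k\ge2$ and the marginal $\mu$ of $X$ has no atoms. Let $\eta(x)$ be the posterior and $y^*(x)$ the Bayes label. Write $e(x)=1-\eta_{y^*(x)}(x)$, and assume that the Bayes error $\varepsilon=\mathbb E\,e(X)$ is positive. Define
$$
\mathcal X_y=\{y^*=y\},\qquad \varepsilon_y=\int_{\mathcal X_y}e\,d\mu,\qquad \pi_y=\mathbb P(Y=y),
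$$
and number the classes so that $\pi_1=\min_y\pi_y>0$. The noise is *class-conditional* if $e$ is constant on each $\mathcal X_y$. It is *symmetric* if $\mu(\mathcal X_y)=1/k$ and each non-Bayes label has posterior $\varepsilon/(k-1)$.

A *model* consists of any measurable feature map $c:\mathcal X\to\mathbb R^d\setminus\{0\}$, with $d\ge k+1$, and a matrix $W$. It determines
$$
f=\operatorname{softmax}(Wc),\qquad \hat y=\arg\max_j f_j,\qquad g=\max_j f_j,\qquad z=c/\|c\|.
$$
Its error is $\delta=\mathbb P(\hat y(X)\ne Y)\ge\varepsilon$. The *selective risk* at coverage $\phi$ is the error on the accepted fraction $\phi$ of inputs. Its integral over $\phi\in(0,1]$ is the AURC.

We model the queues as independent samples of size $s$ from $\mathcal D$, conditioned on $\hat y=Y$ and on $\hat y\ne Y$ respectively. Thus the momentum encoder is identified with the current model. Let $P(y)$ and $N(y)$ be the entries predicted as $y$. The loss of Wu et al. (2024) for an anchor $(x,y)$ is
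$$
\frac{g(x)}{|P(y)|}\sum_{p\in P(y)}\log\Big(1+\sum_{n\in N(y)}r_x(p,n)\Big),\qquad r_x(p,n)=\exp\frac{z(x)\cdot(z(n)-z(p))}{\tau},
$$
which we take to be zero if $P(y)$ is empty.

Put $m_y=\mathbb P(\hat y=Y=y)$, $p_y=m_y/(1-\delta)$ (zero if $\delta=1$), and $\omega(q)=1-(1-q)^s$. The expected loss is then
$$
L_{\rm CSC}=\sum_y\omega(p_y)\,\mathbb E\big[g(X)\,I[Y=y]\,\ell_y(X)\big],\qquad 
\ell_y(x)=\mathbb E\log\Big(1+\sum_{n\in N(y)}r_x(p,n)\Big), \tag{1}
$$
where $p$ has the law of $X$ given $\hat y=Y=y$. After subtracting the constant $H(Y\mid X)$ from the cross-entropy, the CCL-SC objective is
$$
J=\Delta+wL_{\rm CSC},\qquad \Delta=\mathbb E\,D_{\rm KL}(\eta(X)\,\|\,f(X)).
$$
The infimum need not be attained, so a *minimizer* means any model with $J\le\inf J+\varepsilon^2$.

A *small-noise sequence* is a sequence of distributions with $\varepsilon\to0$ and $\pi_1$ bounded away from zero, while $k$, $s$ and $w>0$ stay fixed.

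## 4. Theoretical Analysis

In this section, we determine the error of the minimizers. For $a,b\in[0,1)$, put $U=(1-a)b$ and $V=(1-b)a$, and define
$$
\kappa(a,b)=\tfrac12\big[U\log_2(1+V/U)+V\log_2(1+U/V)\big],
$$
with $\kappa=0$ if $UV=0$. The two scales that matter are
$$
\alpha^2=ws\sum_y\omega(\pi_y)\pi_y\varepsilon_y,\qquad 
\beta^2=ws\sum_y\omega(\pi_y)\iint_{\mathcal X_y^2}\kappa(e(x),e(x'))\,d\mu\,d\mu .
$$
The scale $\alpha\asymp\sqrt\varepsilon$ counts the Bayes errors. The scale $\beta$ measures how hard they are to recognize: each double integral is the least pairwise logistic loss for ranking correct Bayes predictions above wrong ones. Binary entropy is at most one bit, so $\kappa\le(U+V)/2$ and $\beta\le\alpha$.

We also put $\theta=\exp(-2/\tau)$ and $\rho=(1+w)s\theta$. All four published configurations of CCL-SC have $\rho<2.5\cdot10^{-5}$.

**Theorem 4.1.** *Fix $d$ and $\tau$ with $\rho\le0.01$. Along any small-noise sequence, all minimizers satisfy*
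$$
(\delta/\alpha-1)^2\le1-\beta^2/\alpha^2+25\rho+o(1).
$$
*In particular, $\delta=O(\sqrt\varepsilon)$ always, and $|\delta/\alpha-1|\le5\sqrt\rho+o(1)$ under class-conditional noise.*

Under symmetric noise, $\alpha=\sqrt{\omega(1/k)\,ws\varepsilon/k}$. At the published hyper-parameters, Theorem 4.1 therefore fixes the asymptotic error to within a relative $2.5\%$.

When the noise depends on the input, the features can separate some of the Bayes errors from the correct predictions. The next theorem gives the answer once the temperature and dimension allow them to do so.

**Theorem 4.2.** *Along any small-noise sequence, let $\tau\log^2(1/\varepsilon)\to0$ and $d/\log^3(1/\varepsilon)\to\infty$. Then all minimizers satisfy*
$$
\delta=\Theta(\varepsilon+\beta),\qquad\text{and}\qquad \delta=(1+o(1))\,\beta\quad\text{if }\beta/\varepsilon\to\infty .
$$

Thus $\delta/\varepsilon$ is unbounded exactly when $\beta/\varepsilon$ is. For example, fix $a\in[0,1)$, and let $e=\varepsilon^{1-a}$ on a fraction $\varepsilon^a$ of each $\mathcal X_y$ and $e=0$ elsewhere. Then $\delta\asymp\varepsilon^{(1+a)/2}$, so every exponent in $[1/2,1)$ occurs.

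The effect is already present at moderate noise levels. The hyper-parameter conditions below hold for all four published configurations.

**Theorem 4.3.** *Let $\tau=0.1$, $w\le1$ and $10k\le s\le10^4$. Under symmetric noise with $10^{-10}\le\varepsilon\le wk/(25s)$, every minimizer satisfies*
$$
\tfrac14\sqrt{ws\varepsilon/k}<\delta<3\sqrt{ws\varepsilon/k}.
$$

For the CIFAR-100 values $k=100$, $s=3000$ and $w=1$, noise $\varepsilon=0.1\%$ gives $\delta>4.3\%$.

Abstention does not remove the damage. Under symmetric noise, let $b=\mu(\hat y\ne y^*)\ge\delta-\varepsilon$. Any selector with coverage $\phi$ accepts a mass of at least $(b-1+\phi)_+$ from this set. Its risk is therefore at least $\varepsilon+(1-2\varepsilon)(b-1+\phi)_+$, and its AURC is at least $\varepsilon+(1-2\varepsilon)b^2/2$. The optimal AURC is $\varepsilon$, so Theorem 4.1 gives
$$
\liminf_{\varepsilon\to0}\frac{\rm AURC}{\text{optimal AURC}}\ge1+(1-5\sqrt\rho)^2\,\omega(1/k)\frac{ws}{2k}.
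$$
This exceeds $15$ for the CIFAR-100 values.

The same law governs AUROC, with no condition on temperature or dimension. Here AUROC is the probability that a correct prediction receives a higher score than an independent wrong one, with ties counting one half. Let $A^*=\frac12\mathbb E\min\{e(X),e(X')\}$ for independent $X,X'\sim\mu$. This is the AUGRC of Chow's rule.

**Theorem 4.4.** *Along any small-noise sequence, let a classifier and a score maximize $\text{accuracy}+w\cdot\mathrm{AUROC}$ to within $\varepsilon^2$, among all measurable pairs with positive accuracy. Then $\delta=\Theta(\sqrt{A^*})$, and*
$$
\delta=(1+o(1))\sqrt{wA^*}\qquad\text{if }A^*/\varepsilon^2\to\infty .
$$

The upper bounds on the objective come from misclassifying a chosen set of inputs. The lower bounds must also exclude models that choose this set so as to eliminate the hard negatives instead of diluting them. For this we write $\beta$ as a Hilbert norm, which changes by only $O(\sqrt{\delta\varepsilon})$ when the set is removed. The proofs are in Appendix B.

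## 5. Error-weighted CCL-SC Method

The incentive arises because a given error enters the queue with probability proportional to $1/\delta$. We cancel this factor and leave the positives, negatives and confidence weights unchanged:
$$
J_{\rm EW}=\Delta+w\,\delta\,L_{\rm CSC}.
$$
The factor $\delta$ is the rate at which samples enter the negative queue, so it can be estimated during training.

**Theorem 5.1.** *Let $\tau>0$ and $d\ge k+1$ be arbitrary, and suppose $J_{\rm EW}\le\inf J_{\rm EW}+\sigma$.*

1. *For every distribution, $\sqrt\delta\le\sqrt\varepsilon+\sqrt{2w\varepsilon\log(1+s)+2\sigma}$.*
2. *Under class-conditional noise, if $\varepsilon$ is small enough in terms of $k,s,w,\pi_1$, then $\mu(\hat y\ne y^*)\le2\sigma$.*

Part 1 gives error $O(\varepsilon+\sigma)$, with only logarithmic dependence on the queue size. Part 2 gives exact Bayes consistency on the distributions where the original objective has its worst exponent. We do not claim exact consistency on all distributions.

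## 6. Conclusion

This paper determines the error of the classifier that CCL-SC's objective prefers. Because its negatives are sampled conditionally on being wrong, the objective rewards errors that are easy to detect, and label noise $\varepsilon$ becomes error of order $\sqrt\varepsilon$. Weighting the loss by the error rate removes this amplification. The result is most relevant to procedures that see the whole objective, such as score-function optimization or model selection by its value. Finite-capacity models and gradient training are left for future work.

## A. Table of Notations

| Sign | Description |
|---|---|
| $\varepsilon,\ \delta$ | Bayes error and model error |
| $\Delta$ | Excess cross-entropy |
| $B,\ b$ | The set $\{\hat y\ne y^*\}$ and its mass |
| $G_y$ | $\mathcal X_y\setminus B$ |
| $m_y,\ m_y^*$ | $\mathbb P(\hat y=Y=y)$ and $\mathbb P(y^*=Y=y)$ |
| $a_y,\ u$ | $\mathbb E[g(X)I[Y=y]]$ and $\mathbb E[1-g(X)]$ |
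| $\psi(x)$ | The odds $e(x)/(1-e(x))$, at most $k-1$ |
| $F$ | $w\pi_1\omega(\pi_1)\log(1+s\theta)$, at most $\rho$ |
| $\Lambda(q)$ | $\mathbb E\log(1+\mathrm{Bin}(s,q))$ |

The functions $\omega$ and $\Lambda$ are increasing, concave and zero at $0$. For $\Lambda$, concavity holds because $\Lambda''$ is $s(s-1)$ times an average of second differences of $j\mapsto\log(1+j)$. Hence $\omega(q)/q$ and $\Lambda(q)/q$ are nonincreasing. Since $m_y\le p_y$ and $m_y\le\pi_y$, we obtain
$$
\frac{\omega(p_y)}{m_y}\ge\frac{\omega(\pi_y)}{\pi_y},\qquad \omega(p_y)\le\frac{\omega(\pi_y)}{1-\delta}. \tag{2}
$$
If $m_y=0$, then $\mu(G_y)=0$, and the terms below that involve both $G_y$ and $1/m_y$ are read as zero.

## B. Theorem Proofs

### B.1. Preliminary Lemmas

The first lemma lets us specify predictions and features separately.

**Lemma B.1.** *Let $f$ be any measurable map to probability vectors, let $\hat y\in\arg\max f$, and let $z$ take unit values in $\mathbb R^{d-k}$. The value of $J$ on this triple is at least the infimum of $J$ over models. The same holds for $J_{\rm EW}$.*

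*Proof.* Put $f^\lambda_j=(1-2\lambda)f_j+\lambda I[j=\hat y]+\lambda/k$. Take $c=(Rz,\log f^\lambda)$, and let $W$ select the last $k$ coordinates. This model outputs $f^\lambda$ and predicts $\hat y$, so $\delta$ and the queues are unchanged. Its excess cross-entropy is at most $\Delta-\log(1-2\lambda)$. Let $R\to\infty$ and then $\lambda\to0$. The normalized features and confidences converge uniformly to $(z,0)$ and $g$, so (1) converges. ∎

**Lemma B.2.** *Every model satisfies $|\delta-b|\le\varepsilon$ and $b\le2\delta$. On $B$, we have $D_{\rm KL}(\eta\|f)\ge\log2-2\sqrt e$. Moreover,*
$$
\Delta\ge\delta\log2-4\sqrt{\delta\varepsilon},\qquad u\le2\varepsilon+2\Delta .
$$

*Proof.* The events $\{\hat y\ne Y\}$ and $\{X\in B\}$ agree when $Y=y^*$. Together with $\delta\ge\varepsilon$, this gives the first two claims.

Put $q=1-f_{y^*}$. By data processing, $D_{\rm KL}(\eta\|f)$ is at least the divergence from $\mathrm{Ber}(e)$ to $\mathrm{Ber}(q)$. On $B$ we have $q\ge1/2$, so this divergence is at least
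$$
e\log e+(1-e)\log(1-e)+(1-e)\log2\ \ge\ \log2-e\big(1+\log(2/e)\big)\ \ge\ \log2-2\sqrt e .
$$
The last step uses $\log(1/e)\le2/\sqrt e-2$. Cauchy–Schwarz now gives $\Delta\ge b\log2-2\sqrt{b\varepsilon}\ge\delta\log2-4\sqrt{\delta\varepsilon}$.

Finally, the Hellinger bound $D_{\rm KL}\ge(\sqrt q-\sqrt e)^2$ gives $1-g\le q\le2e+2D_{\rm KL}$ at every point. ∎

For $S\subseteq\mathcal X$, define $\beta(S)$ like $\beta$, with $\mathcal X_y\cap S$ in place of $\mathcal X_y$.

**Lemma B.3.** $\beta(\mathcal X\setminus B)\ge\beta-\sqrt{wsb\varepsilon}$.

*Proof.* For $A,A'\ge0$,
$$
(A+A')\log(A+A')-A\log A-A'\log A'=\int_0^\infty\big(1-\exp(-tA)\big)\big(1-\exp(-tA')\big)\frac{dt}{t^2},
$$
because both sides equal $\int_0^A\int_0^{A'}(v+v')^{-1}dv'\,dv$. Put $\varphi_t=(1-e)(1-\exp(-t\psi))$. By homogeneity,
$$
\kappa(e(x),e(x'))=\frac1{2\log2}\int_0^\infty\varphi_t(x)\varphi_t(x')\frac{dt}{t^2}.
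$$
Thus $\beta(S)$ is a weighted $L^2$ norm of the function $(y,t)\mapsto\int_{\mathcal X_y\cap S}\varphi_t\,d\mu$. The triangle inequality gives $\beta\le\beta(\mathcal X\setminus B)+\beta(B)$. Since $\kappa(e,e')\le(e+e')/2$, we have $\beta(B)^2\le wsb\varepsilon$. ∎

### B.2. Lower Bounds on the CSC Loss

**Lemma B.4.** *Every model satisfies*
$$
wL_{\rm CSC}\ge F-\rho(\delta+u)+\Big(1-\frac u{\pi_1}\Big)_+\frac{\big[(\beta-\sqrt{2ws\delta\varepsilon})_+^2\log2-\theta\alpha^2\big]_+}{(1+\rho)(\delta+s\varepsilon)} .
$$

*Proof.* Let $K_y=|N(y)|$, so that $\sum_yK_y=s$. Every ratio $r_x(p,n)$ is at least $\theta$. We split the loss into two nonnegative parts:
$$
\log\Big(1+\sum_nr_x(p,n)\Big)=\log(1+\theta K_y)+\log\Big(1+\frac{\sum_n(r_x(p,n)-\theta)}{1+\theta K_y}\Big). \tag{3}
$$

*First part.* We have $a_y\ge\pi_y-u$ and $p_y\ge\pi_y-\delta$. By concavity of $\omega$,
$$
\omega(p_y)a_y\ge\pi_y\omega(\pi_y)-\delta-u\ge\pi_1\omega(\pi_1)-\delta-u .
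$$
Also $\sum_y\log(1+\theta K_y)\ge\log(1+s\theta)$. So the first part contributes at least $F-\rho(\delta+u)$ to $wL_{\rm CSC}$.

*Second part.* For any one $n\in N(y)$, concavity of the logarithm shows that the second part of (3) is at least $\log(1+r_x(p,n)-\theta)/(1+\rho)$.

An entry of the negative queue lies in $G_y$ with probability $q=\delta^{-1}\int_{G_y}e\,d\mu\le\varepsilon/\delta$. At least one entry does so with probability
$$
\omega(q)\ge\frac{sq}{1+sq}\ge\frac{sq\delta}{\delta+s\varepsilon}.
$$
The first such entry belongs to $N(y)$ and has density $e/(q\delta)$ on $G_y$. The positive $p$ has density $(1-e)/m_y$ there. Hence the second part has expectation at least
$$
\frac{s\,I_y(x)}{(1+\rho)(\delta+s\varepsilon)m_y},\qquad I_y(x)=\iint_{G_y^2}(1-e(p))\,e(n)\log\big(1+r_x(p,n)-\theta\big)\,d\mu\,d\mu\ \ge0 .
$$

We now bound $I_y(x)$. For $r\ge\theta$, we have $\log(1+r-\theta)\ge\log(1+r)-\theta$. Next, $r_x(n,p)=1/r_x(p,n)$. With $U,V$ as in the definition of $\kappa$,
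$$
\inf_{r>0}\big[U\log(1+r)+V\log(1+1/r)\big]=2\kappa\log2 .
$$
Symmetrizing in $p$ and $n$ therefore gives, for every anchor $x$,
$$
I_y(x)\ge\Big[\log2\iint_{G_y^2}\kappa\,d\mu\,d\mu-\theta\pi_y\varepsilon_y\Big]_+ .
$$
By (2), $\omega(p_y)a_y/m_y\ge\omega(\pi_y)(1-u/\pi_1)_+$. Sum over $y$ and apply Lemma B.3 with $b\le2\delta$. ∎

**Lemma B.5.** *Under class-conditional noise with $\mu(\mathcal X_y)>0$, put $\gamma_y=\mu(G_y)/\mu(\mathcal X_y)$. Then for every $x$,*
$$
\ell_y(x)\ge\gamma_y^2\,\frac{m_y^*}{m_y}\,\Lambda(\varepsilon_y/\delta).
$$

*Proof.* The positive lies in $G_y$ with probability $\gamma_ym_y^*/m_y$. Keep only this event, and only the negatives in $G_y$. Their number $R$ has law $\mathrm{Bin}(s,\gamma_y\varepsilon_y/\delta)$. Given $R$, these negatives and the positive all have law $\mu(\cdot\mid G_y)$, so each $\log r_x(p,n)$ has mean zero. The loss is convex in these logarithms, so by Jensen's inequality its conditional mean is at least $\log(1+R)$. Finally, $\Lambda(\gamma_yq)\ge\gamma_y\Lambda(q)$. ∎

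### B.3. A Classifier with Deliberate Errors

Choose a set $B\subseteq\mathcal X\setminus\mathcal X_1$ of mass $b$. Define
$$
(\hat y,f_j)=(y^*,\eta_j)\ \text{ off }B,\qquad (\hat y,f_j)=\big(1,\tfrac12\eta_j+\tfrac12I[j=1]\big)\ \text{ on }B. \tag{4}
$$
Then $\hat y\in\arg\max f$, $\Delta\le b\log2$ and $|\delta-b|\le\varepsilon$.

**Lemma B.6.** *Take (4), with $z=+1$ off $B$ and $z=-1$ on $B$ along a fixed axis. Put $\xi=\mathbb P(X\in B,Y=1)(1+\pi_1/m_1)$. Then*
$$
L_{\rm CSC}\le\omega(p_1)\pi_1\log(1+s\theta)+\frac{s\log2}\delta\sum_y\omega(p_y)\pi_y\varepsilon_y+\xi\log(1+s/\theta).
$$

*Proof.* Let $R_y$ count the entries of $N(y)$ outside $B$, so that $\mathbb ER_y\le s\varepsilon_y/\delta$. There are three cases.

- If $y\ne1$, all positives and negatives have $z=+1$. The loss is $\log(1+R_y)\le R_y\log2$.
- If $y=1$ and both the anchor and the positive are outside $B$, the loss is at most $\log(1+R_1+s\theta)\le\log(1+s\theta)+R_1\log2$.
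- The remaining case has probability at most $\xi$ and loss at most $\log(1+s/\theta)$.

Insert these bounds in (1) and use $g\le1$. ∎

### B.4. Proof of Theorem 4.1

Apply Lemma B.6 with $b=\alpha\asymp\sqrt\varepsilon$. The resulting error is $(1+o(1))\alpha$, and $\xi=O(\varepsilon)$. By (2), Lemma B.1 and $F\le\rho$, every minimizer satisfies
$$
J\le F+(2\log2+\rho+o(1))\,\alpha. \tag{5}
$$
On the other hand, Lemmas B.2 and B.4 give
$$
J\ge F+(1-2\rho)\Delta-\rho(\delta+2\varepsilon). \tag{6}
$$
Combining (5) and (6) with $\Delta\ge\delta\log2-4\sqrt{\delta\varepsilon}$ yields $\delta=O(\alpha)$, and then $\Delta=O(\alpha)$. Hence $u\to0$ and $\sqrt{\delta\varepsilon}=o(\alpha)$.

Put $\hat\delta=\delta/\alpha$ and $\hat\beta=\beta/\alpha\le1$. Restore in (6) the last term of Lemma B.4, compare with (5), and divide by $\alpha\log2$. Using $\theta\le\rho$ and $1/\log2<1.5$, we get
$$
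(1-3.5\rho)\hat\delta+\frac{(\hat\beta^2-2.5\rho-o(1))_+}{\hat\delta+s\varepsilon/\alpha}\le2+1.5\rho+o(1).
$$
In particular, $\hat\delta\le2.1$ eventually. Multiplying by $\hat\delta+s\varepsilon/\alpha$ gives
$$
\hat\delta^2-2\hat\delta+\hat\beta^2\le(3.5\hat\delta^2+1.5\hat\delta+2.5)\rho+o(1)\le25\rho+o(1),
$$
which is the main claim.

Under class-conditional noise, $\iint_{\mathcal X_y^2}\kappa=m_y^*\varepsilon_y$ and $\pi_y-\varepsilon\le m_y^*\le\pi_y$. Hence $\hat\beta\to1$. ∎

### B.5. Proof of Theorem 4.2

*Upper bound on the objective.* Use (4) with $b=\beta+2\varepsilon$, so that $\beta+\varepsilon\le\delta=o(1)$. Choose $B$ where $e$ is smallest in $\mathcal X\setminus\mathcal X_1$. Then $\int_Be\,d\mu=O(b\varepsilon)$. Put $T=\log(k/\varepsilon^5)$ and
$$
t(x)=\log\big(1+\psi(x)/\varepsilon^3\big)\ \text{ off }B,\qquad t(x)=T\ \text{ on }B .
$$
Off $B$, we have $0\le t\le T-2\log(1/\varepsilon)$.

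Partition $\mathcal X$ into $D=\lceil\varepsilon^{-2}\rceil$ cells of equal mass. Assign to the cells unit vectors in $\mathbb R^{d-k-1}$ whose pairwise inner products are at most $\nu=\sqrt{4\log D/(d-k-1)}$ in absolute value. Normalized random sign vectors achieve this with positive probability, by Hoeffding's inequality and a union bound. Let $v(x)$ be the vector of the cell containing $x$. Since $\tau T\to0$, we may set
$$
z(x)=\Big(1-\tau t(x),\ \sqrt{1-(1-\tau t(x))^2}\;v(x)\Big).
$$
For $x,x'$ in different cells,
$$
\Big|\frac{z(x)\cdot z(x')}\tau-\frac1\tau+t(x)+t(x')\Big|\le\chi:=\tau T^2+2\nu T ,
$$
and $\chi\to0$ by the hypotheses on $\tau$ and $d$. Within one cell, the same bound holds with $1$ in place of $\nu$. In particular, the loss is always $O(T)$.

The anchor shares a cell with the positive or with a negative with probability $O(\varepsilon^2)$. The positive lies in $B$ with probability $O(b\varepsilon)$. These events contribute $o(b)$ to (1). Outside them, the loss is at most
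$$
\exp(2\chi)\sum_{n\in N(y)}\log\big(1+\exp(t(p)-t(n))\big).
$$
Each negative in $B$ adds at most $\varepsilon^2$ to the sum. The other negatives add, in expectation,
$$
\frac s{\delta m_y}\iint_{G_y^2}(1-e(p))\,e(n)\log\Big(1+\frac{\psi(p)+\varepsilon^3}{\psi(n)+\varepsilon^3}\Big)d\mu\,d\mu\ \le\ \frac s{\delta m_y}\Big(\log2\iint_{\mathcal X_y^2}\kappa\,d\mu\,d\mu+\varepsilon^3\Big).
$$
Here, for $e(n)>0$, we bounded the logarithm by $\log(1+\psi(p)/\psi(n))+\varepsilon^3/\psi(n)$, used $e(n)\le\psi(n)$, and symmetrized.

Since $\omega(p_y)\pi_y/m_y=(1+o(1))\omega(\pi_y)$ and $\delta\ge\beta+\varepsilon$, we obtain $wL_{\rm CSC}\le\beta\log2+o(b)$. By Lemma B.1, every minimizer satisfies
$$
J\le(2+o(1))(\beta+\varepsilon)\log2. \tag{7}
$$

*Error of a minimizer.* Now $\rho$ and $\theta$ vanish faster than every power of $\varepsilon$. Inequalities (6) and (7) and Lemma B.2 give $\delta,\Delta=O(\beta+\varepsilon)$, so $u\to0$.

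Suppose $\beta/\varepsilon\to\infty$. Then $\sqrt{\delta\varepsilon}=o(\beta)$. With $\hat\delta=\delta/\beta$, Lemmas B.2 and B.4 and (7) give
$$
\hat\delta+\frac{1-o(1)}{\hat\delta+s\varepsilon/\beta}\le2+o(1),
$$
so $\hat\delta\to1$. Along any subsequence with $\beta=O(\varepsilon)$, the inequality $\delta\ge\varepsilon$ supplies the matching lower bound. Every subsequence has a further subsequence of one of these two kinds, so $\delta=\Theta(\varepsilon+\beta)$. ∎

### B.6. Proof of Theorem 4.3

Put $M=s/k\in[10,5000]$ and $\alpha_0=\sqrt{wM\varepsilon}$. The hypotheses give
$$
\varepsilon\le0.004,\qquad \alpha_0\le w/5,\qquad \varepsilon\le0.02\,\alpha_0 .
$$
Apply Lemma B.6 with $b=\alpha_0$, bounding $\omega$ by $1$. The constructed classifier has error at least $(1-\varepsilon)b+\varepsilon(1-b)\ge\alpha_0$. It has $m_1\ge(1-\varepsilon)/k$, so $\xi\le2.005\,\alpha_0\varepsilon$. Also $\log(1+s/\theta)\le29.22$ and $wM\theta=\alpha_0\theta\sqrt{wM/\varepsilon}\le0.015\,\alpha_0$. Hence every minimizer has
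$$
J\le(2\log2+0.015+0.235)\,\alpha_0+\varepsilon^2\le1.64\,\alpha_0. \tag{8}
$$

For a minimizer, Lemma B.2 gives $\Delta\ge b(\log2-2\sqrt\varepsilon)\ge0.566\,b$. So $b\le2.9\,\alpha_0$ and $\delta\le b+\varepsilon<3\alpha_0$.

Suppose now that $\delta\le\alpha_0/4$. Then $b\le0.054$ and $M\varepsilon/\delta\ge4\alpha_0/w$. Lemma B.5 and (2) give
$$
wL_{\rm CSC}\ge Q\,\mathbb E[g(X)\gamma_Y^2],\qquad Q=w\,\omega(1/k)(1-\varepsilon)\,\Lambda\Big(\frac\varepsilon{k\delta}\Big).
$$
We have $\Lambda(q)\ge(1-\exp(-sq))\log2$, and $1-\exp(-t)\ge0.688\,t$ for $0\le t\le0.8$. Since $4\alpha_0/w\le0.8$,
$$
Q\ge(1-\exp(-10))\cdot0.996\cdot0.688\cdot4\alpha_0\log2\ge1.89\,\alpha_0 .
$$
Also $\mathbb E[1-\gamma_Y]=b$, so $\mathbb E[g\gamma_Y^2]\ge1-u-2b\ge0.884-2\Delta$. As $\alpha_0\le0.2$, we conclude that
$$
J\ge\Delta+1.89\,\alpha_0(0.884-2\Delta)\ge1.67\,\alpha_0 .
$$
This contradicts (8). ∎

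### B.7. Proof of Theorem 4.4

Let $\tilde e(x)=1-\eta_{\hat y(x)}(x)$, and use a prime for evaluation at an independent copy of $X$. For each pair of inputs, the better of the two orders is the one given by the score $1-\tilde e$. Hence the least value of $\delta(1-\delta)(1-\mathrm{AUROC})$ over scores is
$$
A(\tilde e)=\tfrac12\mathbb E\min\{(1-\tilde e)\tilde e',(1-\tilde e')\tilde e\}=\tfrac12\mathbb E\big[\min\{\tilde e,\tilde e'\}-\tilde e\tilde e'\big].
$$
The problem is thus to minimize $\delta+wA(\tilde e)/(\delta(1-\delta))$. Note that $A(e)=A^*-\varepsilon^2/2$.

Define $\Phi_a(t)=I[t<a]-a$ in $L^2[0,1]$. Then $\langle\Phi_a,\Phi_{a'}\rangle=\min\{a,a'\}-aa'$, so $\sqrt{2A(\tilde e)}=\|\mathbb E\,\Phi_{\tilde e(X)}\|$. Off $B$, we have $\tilde e=e$. On $B$, we have $1-\tilde e\le e$, so both $\|\Phi_{\tilde e}\|$ and $\|\Phi_e\|$ are at most $\sqrt e$. Therefore
$$
\big|\sqrt{A(\tilde e)}-\sqrt{A(e)}\big|\le\sqrt{2b\varepsilon}\le2\sqrt{\delta\varepsilon}. \tag{9}
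$$

Put $\beta_0=\sqrt{wA(e)}=O(\sqrt\varepsilon)$. Change the Bayes label on any set of mass $\beta_0+2\varepsilon$. By (9), the resulting objective is $O(\beta_0+\varepsilon)$, and it is $(2+o(1))\beta_0$ if $\varepsilon=o(\beta_0)$.

So every near-optimal pair has $\varepsilon\le\delta=O(\beta_0+\varepsilon)$. If $\varepsilon=o(\beta_0)$, then (9) also gives
$$
\delta+(1-o(1))\beta_0^2/\delta\le(2+o(1))\beta_0 ,
$$
so $\delta/\beta_0\to1$. Passing to subsequences as before, $\delta=\Theta(\beta_0+\varepsilon)$. Both claims follow from $A^*=\beta_0^2/w+\varepsilon^2/2$. ∎

### B.8. Proof of Theorem 5.1

*Part 1.* The triple with $f=\eta$, $\hat y=y^*$ and constant $z$ has $J_{\rm EW}\le w\varepsilon\log(1+s)$. So our model has $\Delta\le w\varepsilon\log(1+s)+\sigma$.

Put $h=\eta_{y^*}-\eta_{\hat y}$, so that $\mathbb Eh=\delta-\varepsilon$. Since $f_{\hat y}\ge f_{y^*}$, we have $h\le\|\eta-f\|_1$, and Pinsker's inequality gives $\mathbb Eh^2\le2\Delta$. Off $B$ we have $h=0$, and on $B$ we have $1-h\le2e$. Thus $h\le h^2+2eh$. By Cauchy–Schwarz and $\mathbb Ee^2\le\varepsilon$,
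$$
\delta\le\varepsilon+2\Delta+2\sqrt{2\varepsilon\Delta}=\big(\sqrt\varepsilon+\sqrt{2\Delta}\big)^2 .
$$

*Part 2.* Assume $\varepsilon\le\pi_1/2$. Then $\mu(\mathcal X_y)\ge m_y^*\ge\pi_1/2$ and $e\le2\varepsilon/\pi_1$. Compare the model with the triple that predicts $y^*$, has constant $z$, and outputs $f$ off $B$ and $\eta$ on $B$. Mark the quantities of this triple with primes. Its weighted contrastive loss is
$$
C'=\varepsilon\sum_y\omega(p_y')\,a_y'\,\Lambda(\varepsilon_y/\varepsilon)\le\varepsilon\log(1+s),\qquad p_y'=\frac{m_y^*}{1-\varepsilon}.
$$
For the original model, Lemma B.5 gives
$$
\delta L_{\rm CSC}\ge\sum_y\omega(p_y)\frac{m_y^*}{m_y}\cdot a_y\cdot\gamma_y^2\cdot\delta\Lambda(\varepsilon_y/\delta).
$$
We claim that $\delta L_{\rm CSC}\ge C'(1-(k+6)b/\pi_1)$. This is trivial if some $m_y=0$, since then $b\ge\pi_1/2$. Otherwise it follows from bounds on the four nonnegative factors:

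- Since $p_y\ge m_y/(1-\varepsilon)$ and $m_y\le m_y^*+b$, the first is at least $\omega(p_y')\min\{1,m_y^*/m_y\}\ge\omega(p_y')(1-2b/\pi_1)$.
- Since $a_y'\ge\pi_1/k$, the second is at least $a_y'-b\ge a_y'(1-kb/\pi_1)$.
- The third is at least $1-4b/\pi_1$.
- Since $\delta\ge\varepsilon$ and $\Lambda$ is concave, the fourth is at least $\varepsilon\Lambda(\varepsilon_y/\varepsilon)$.

Lemmas B.1 and B.2 now give
$$
\sigma\ge J_{\rm EW}-J_{\rm EW}'\ge b\Big(\log2-2\sqrt{2\varepsilon/\pi_1}-\frac{(k+6)\,w\varepsilon\log(1+s)}{\pi_1}\Big).
$$
For small enough $\varepsilon$, the bracket is at least $1/2$, so $b\le2\sigma$. ∎
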